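# To Sample Again or to Defer? Learning Test-Time Compute with Congested Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A system built on a large language model (LLM) can handle a doubtful answer by paying for more generations or by sending the query to a congested human expert. Saketos et al. (2026) learn the second decision online, using $K$ confidence levels computed from a fixed number of generations, and leave the choice of that number open. We learn both decisions together. Our benchmark is the exact optimal policy, which decides after every generation whether to sample again, answer or defer. The distribution of query difficulty is unknown and nonparametric, and labels come only from completed reviews. Suppose each generation gives a binary verdict and accuracy increases with the agreement rate. If the generations *verify* a fixed answer, the minimax regret is $\widetilde\Theta(\sqrt{KT})$, and the budget of $G$ generations per query enters only through logarithms. If they *vote* between answers, it is $\widetilde\Theta(K^{1/3}T^{2/3})$, already for $G=3$. For larger verdict alphabets and non-monotone accuracies, the same rates hold with $K$ replaced by an effective number of levels, which we determine up to logarithmic factors.

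## 1 Introduction

Repeated sampling is a standard way to judge whether an LLM answer can be trusted (Wang et al., 2023). Generations and expert reviews both reduce errors, and both have a cost. The right amount of sampling therefore depends on the answers seen so far, on the reliability of the LLM, and on the length of the expert's queue.

Saketos et al. (2026) fix the sampling procedure and summarize its output by one of $K$ confidence levels. They learn the optimal queue-aware deferral policy with regret $\widetilde O(\sqrt{KT})$, and propose treating the number of generations as a design variable. We study the fully adaptive form of this question.

The enlarged problem appears much harder. With $G$ generations and $m$ possible verdicts, there are about $KG^m$ states in which to stop. The optimal stopping region depends on an unknown mixing distribution. The learner's own stopping rule censors the data about that distribution, and its deferral rule censors the labels. We show that the size of the state space greatly overstates the difficulty.

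Our results are the following.

(a) We introduce `Seq-PBD`, which combines local likelihood confidence bounds with a penalty on the complexity of the stopping rule. It uses only convex programming and backward induction.

(b) For verification, its regret is $\widetilde O(\sqrt{K_{\rm eff}T})$ (Theorem 1). With binary verdicts and monotone accuracy, $K_{\rm eff}=O(K)$ for every distribution of query difficulty. Learning the optimal use of compute then costs only logarithmic factors more than learning to defer.

(c) For voting, its regret is $\widetilde O(K_{\rm eff}^{1/3}T^{2/3})$ (Theorem 2).

(d) Both bounds are minimax optimal up to logarithmic factors (Theorem 3). Even the choice between one vote and three forces the exponent $2/3$, at every positive expert price (Theorem 4).

The table lists the main cases, without logarithmic factors.

| Instances | Verification | Voting |
|---|---|---|
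| $m=2$, monotone accuracy | $\sqrt{KT}$ | $K^{1/3}T^{2/3}$ |
| $m=2$, $s\le\sqrt G$ decision boundaries | $\sqrt{sKT}$ | $(sK)^{1/3}T^{2/3}$ |
| any $m$, no assumption | $G^{(m-1)/4}\sqrt{KT}$ | $G^{(m-1)/6}K^{1/3}T^{2/3}$ |

## 2 Related Work

**Deferral under congestion.** We take the queue model, the marginal cost of deferral and the idea of planning with lower confidence bounds from Saketos et al. (2026). Lykouris and Weng (2025) study congested review against a fluid benchmark. In both works, the learner cannot buy further evidence about a query before deciding whether to defer it.

**Adaptive self-consistency.** Aggarwal et al. (2023) stop sampling using an uninformative prior. Huang, Ma and Zhou (2026) show that an informative prior shortens the search for the modal answer. Their guarantees assume that the prior, or a finite hyperprior, is given. We learn the prior online, together with its relation to correctness.

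**Learning sequential tests.** The optimal rule for a known prior goes back to Arrow, Blackwell and Girshick (1949). Empirical Bayes versions appear in Karunamuni (1988) and Li et al. (2017). Adusumilli, Gu and Tao (2026) study empirical Bayes estimation after adaptive experiments. Chen and Al Kontar (2025) obtain the rate $T^{2/3}$ for learning general sequential testing policies online. The split between $\sqrt T$ and $T^{2/3}$ is familiar from partial monitoring (Bartók et al., 2014). We locate verification and voting on opposite sides of it and determine the dependence on the sampling budget.

**Tools.** Our complexity measure is the sum of Shtarkov (1987), applied to a stopped experiment. Low-dimensional approximation of mixtures is used by Ghosal and van der Vaart (2001) and, locally, by Han, Jiao and Weissman (2018). Liu et al. (2022) combine likelihood confidence sets with an $\ell_1$ potential argument. Our Lemma 5 is an inequality of that type.

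## 3 Problem formulation and optimal sampling

### 3.1 LLM–expert system with sequential generations

Fix $m\ge2$, $1\le r\le m$, $G\ge1$ and a horizon $T\ge2$. Each round brings a query with $r$ candidate answers, described by
$$(J_t,\theta_t,Y_t)\in[K]\times\Delta_m\times\{0,1\}^r,$$
where $\Delta_m$ is the probability simplex on $[m]$. These triples are i.i.d. with an arbitrary unknown law. The level $J_t$ is observed, and $Y_{t,a}=1$ means that candidate $a$ is correct.

Given the triple, successive generations produce i.i.d. *verdicts* with law $\theta_t$. Thus $\theta_t$ is the LLM's unobserved sampling distribution on this query.

In *verification*, $r=1$. A binary verdict can record whether a new generation agrees with the proposed answer, or whether an LLM judge approves it. In *voting*, $r\ge2$. A verdict can name a multiple-choice option, a member of a shortlist, or "none of these".

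The learner draws verdicts one at a time, at price $\kappa\in[0,1]$ each, and stops after $\tau_t\le G$ of them. It then returns a candidate $a_t$ ($A_t=0$) or defers ($A_t=1$). The label $Y_t$ is revealed only when a deferred query is reviewed.

The queue starts empty and follows $B_{t+1}=(B_t+A_t-C_t)^+$. Deferral is forbidden when $B_t=\bar B$, where $\bar B\ge1$. The capacities $C_t$ are i.i.d. with a known law, independent of everything else, and $\mu:=\mathbb P(C_t\ge1)>0$. The review order is arbitrary.

We normalize the cost of an error to one and take $c_{\rm exp}\in[0,1]$ and $c_{\rm hold}\ge0$. Round $t$ costs
$$c_t=\kappa\tau_t+c_{\rm hold}B_t+c_{\rm exp}A_t+(1-A_t)(1-Y_{t,a_t}).$$
The terminal cost is the expected holding cost of clearing the remaining queue. With $r=1$ and constant $\theta$, this is the model of Saketos et al. with a query in every round.

### 3.2 Optimal policy

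A *node* $v=(j,n_1,\dots,n_m)$ records the level and the verdict counts. Its depth is $|v|=\sum_z n_z$. A *rule* $\pi$ assigns to each node one of the actions: sample again, return a candidate, or defer. For a price $M\ge0$, define
$$\ell_M(\pi):=\mathbb E^\pi\big[\kappa\tau+MA+(1-A)(1-Y_a)\big],\qquad \varphi(M):=\min_\pi\ell_M(\pi).$$

For a function $U$ of the queue length, let $P_iU(b):=\mathbb E\,U((b+i-C_t)^+)$. For $b<\bar B$, let $M_U(b)$ be $c_{\rm exp}+P_1U(b)-P_0U(b)$ clipped to $[0,1]$. Set $M_U(\bar B):=1$ and
$$\mathcal T_\varphi U(b):=c_{\rm hold}b+P_0U(b)+\varphi(M_U(b)).$$

**Lemma 1 (Optimal policy).** *On nondecreasing functions $U$, the Bellman operator is $\mathcal T_\varphi$. Its minimum is attained by a rule minimizing $\ell_{M_U(b)}$, chosen to be non-deferring when $M_U(b)=1$. On such functions, $\mathcal T_\varphi$ preserves order, and $\mathcal T_\varphi U$ is nondecreasing.*

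The queue therefore sets a price, and the oracle runs the Bayes-optimal sequential test for that price.

### 3.3 Learning problem and effective number of levels

The regret $R_T$ is the learner's expected total cost minus that of the optimal policy that knows the law of $(J,\theta,Y)$. Define
$$\bar G:=\min\{G,\lceil2/\kappa\rceil\lceil\log_2T\rceil\},\qquad \Lambda:=\log\big(10e^{4m}KT(\bar G+1)^m\big),\qquad \varepsilon:=e^{-\Lambda},$$
with $\bar G=G$ if $\kappa=0$. The symbol $\lesssim$ hides constants depending only on $m$.

A decision maker who saw $\theta$ would draw no verdicts. It would compare $M$ with the error probabilities $\mathbb P(Y_a=0\mid J=j,\theta)$. We call a cheapest choice an *ideal action*. Distances on $\Delta_m$ are Euclidean distances between the unit vectors $\sqrt\theta$.

**Definition.** Let $s\in\{1,2,\dots,\infty\}$. An instance is *$s$-regular* if there are sets $\Theta_j$, with $\mathbb P(\theta\in\Theta_J)=1$, satisfying the following. For every $j$ and $M\in[0,1]$, ideal actions can be selected on $\Theta_j$ so that, for all $\delta\in(0,1]$, the set
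$$\partial_\delta:=\{\sqrt\theta:\ \theta\in\Theta_j,\ \text{some }\theta'\in\Theta_j\text{ within distance }\delta\text{ has a different ideal action}\}$$
is covered by at most $s\delta^{-(m-2)}$ balls of radius $\delta$.

Every instance is $\infty$-regular. For $m=2$, it suffices that the ideal action changes at most $s$ times along the segment $\Delta_2$.

An instance is *monotone* if $\mathbb P(Y_a=1\mid J=j,\theta)=h_j(\theta_a)$ for some nondecreasing functions $h_j$. Monotone instances have $s\lesssim1$ (Appendix A.1). This requires no smoothness, no margin and no condition on the law of $\theta$.

The *effective number of levels* is
$$K_{\rm eff}:=K\min\{s,\sqrt{\bar G}\}\,\bar G^{(m-2)/2}.$$

To explain it, let $\hat\theta_v$ be the vector of empirical frequencies at $v$, and put
$$\bar p(v):=\prod_z\hat\theta_{v,z}^{\,n_z},\qquad k_v(\theta):=\frac{\prod_z\theta_z^{n_z}}{\bar p(v)}\in[0,1].$$
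Both equal one at depth zero. Let $q_\pi(v)$ be $\bar p(v)$ times the number of verdict sequences of length $|v|$ along which $\pi$ reaches $v$ and stops there. For any bounded function $\xi$ of $(\theta,Y)$,
$$\mathbb E\big[\xi\,\mathbf 1\{\pi\text{ stops at }v\}\big]=q_\pi(v)\,\mathbb E\big[\xi\,\mathbf 1\{J=j\}k_v(\theta)\big].\tag{1}$$
The first factor is known, and the second does not depend on $\pi$. The *Shtarkov sum* of $\pi$ is
$$S(\pi):=\sum_vq_\pi(v)=\sum_v\max_\theta\mathbb P(\pi\text{ stops at }v\mid J=j,\theta).$$
It equals $K$ for a rule that never samples.

**Lemma 2 (Near-optimal rules have few effective levels).** *In an $s$-regular instance, for every $M\in[0,1]$, some rule $\pi$ of depth at most $\bar G$ satisfies*
$$\ell_M(\pi)\le\varphi(M)+2/T,\qquad S(\pi)\lesssim\Lambda^{m/2+1}K_{\rm eff}.$$

## 4 The `Seq-PBD` algorithm and its regret

### 4.1 Sequential pessimistic Bellman deferral

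The algorithm uses only nodes of depth at most $\bar G$.

**Node costs.** Let $f(v)$, $f_a(v)$ and $f_+(v)$ be the second factor in (1) for $\xi=1$, $\xi=1-Y_a$ and $\xi=Y_1$, respectively. For voting, set $y:=0$ and
$$w_M(v,a):=\kappa|v|f(v)+f_a(v),\qquad w_M(v,{\rm defer}):=(\kappa|v|+M)f(v).$$
For verification, set $y:=\mathbb EY_1$ and add $f_+(v)$ to both costs:
$$w_M(v,1):=(\kappa|v|+1)f(v),\qquad w_M(v,{\rm defer}):=(\kappa|v|+M)f(v)+f_+(v).$$
In both cases, (1) gives
$$\sum_vq_\pi(v)\,w_M(v,\pi(v))=\ell_M(\pi)+y.\tag{2}$$
In verification, the shift makes labels necessary only at nodes where the rule defers. Voting also needs labels at nodes where the rule answers.

Given nonnegative lower confidence bounds on these functions, let $\underline w_M$ be the resulting node costs. Define
$$\hat\ell_M(\pi):=\sum_vq_\pi(v)\,\underline w_M(v,\pi(v))+\lambda S(\pi),\qquad\hat\varphi(M):=\min_\pi\hat\ell_M(\pi).$$
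The minimum is computed by the backward pass
$$V(v)=\min\Big\{\min_x\bar p(v)\big(\underline w_M(v,x)+\lambda\big),\ \sum_zV(v+e_z)\Big\}.$$
Here $x$ ranges over stopping actions, and the second option is absent at depth $\bar G$. Summing $V$ over the $K$ roots gives $\hat\varphi(M)$.

> **Algorithm 1: `Seq-PBD`$(\lambda,\alpha,H)$.** Repeat the following batch.
>
> 1. Compute lower confidence bounds from all earlier batches. Set $\hat U_0=0$ and $\hat U_{n+1}=\mathcal T_{\hat\varphi}\hat U_n$.
> 2. For $n=H-1,\dots,0$, play a *decision round*: set $M_t=M_{\hat U_n}(B_t)$ and apply a rule $\pi_t$ minimizing $\hat\ell_{M_t}$, non-deferring if $M_t=1$.
> 3. *Drain*: return candidate 1 without sampling until the queue is empty.
> 4. If $r\ge2$, *audit* each decision round $t$ of this batch independently with probability $\alpha$. To audit, sample the next query as $\pi_t$ prescribes, defer it, and drain.

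**Observations.** Each unknown function $g$ has a *stream* of observations $O_t$, indexed by decision rounds. Each $O_t$ is a node or is empty.

| Target $g$ | Observation $O_t$ | Design $q_t(v)$ |
|---|---|---|
| $f$ | the stopping node | $q_{\pi_t}(v)$ |
| $f_+$, if $r=1$ | the stopping node, if deferred and correct | $q_{\pi_t}(v)\mathbf 1\{\pi_t(v)={\rm defer}\}$ |
| $f_a$, if $r\ge2$ | the stopping node of the audit of $t$, if it occurs and $a$ is wrong | $\alpha\,q_{\pi_t}(v)$ |

Condition on everything that precedes the relevant query and audit coin, including unrevealed labels. Then (1) gives
$$\mathbb P(O_t=v\mid\text{past})=q_t(v)g(v).\tag{3}$$

**Cells.** A node of positive depth has *scale* $N\in\{1,2,4,\dots\}$ if $N/2<|v|\le N$. Write $u_v:=\sqrt{\hat\theta_v}$. A *cell* $\Gamma$ consists of the nodes with the same level, the same scale $N$, and the same corner $u_\Gamma:=\lfloor\sqrt N u_v\rfloor/\sqrt N$, rounded coordinatewise.

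Define the entire function
$$F_v(x):=\bar p(v)^{-1}\prod_zx_z^{2n_z}\,\exp\Big(-|v|\Big(\sum_zx_z^2-1\Big)\Big),\qquad x\in\mathbb C^m.$$
It satisfies $F_v(\sqrt\theta)=k_v(\theta)$. Let $E_\Gamma\subseteq\mathbb R^\Gamma$ be spanned by the functions $v\mapsto\partial^\nu F_v(u_\Gamma)$ over multi-indices $|\nu|\le\lceil135\Lambda\rceil$. Each root forms its own cell, with $E_\Gamma=\mathbb R$. In all cases,
$$\dim E_\Gamma\le d:=(\lceil135\Lambda\rceil+1)^m.$$

**Confidence bounds.** Let $\mathcal M_\Gamma$ be the polytope of functions in $[0,1]^\Gamma$ within $\varepsilon$ of $E_\Gamma$ in sup norm. For each stream and cell, use the earlier batches to form
$$\mathcal L(g'):=\sum_t\Big[\mathbf 1\{O_t\in\Gamma\}\log\big(g'(O_t)+\varepsilon\big)-\sum_{v\in\Gamma}q_t(v)g'(v)\Big].$$
With $\beta:=7d\Lambda$, the bound at $v\in\Gamma$ is
$$\underline g(v):=\min\Big\{g'(v):\ g'\in\mathcal M_\Gamma,\ \mathcal L(g')\ge\max_{\mathcal M_\Gamma}\mathcal L-\beta\Big\}.\tag{4}$$
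For voting, we then replace $\underline f$ by $\max\{\underline f,\underline f_1\}$. In both modes, $\underline w_1(v,1)\le\underline w_1(v,{\rm defer})$, so the non-deferring minimizer required in step 2 exists.

The function $\mathcal L$ is concave. Each batch therefore requires $O(mK(\bar G+1)^m)$ convex programs and $H(\bar B+1)$ backward passes.

### 4.2 Regret guarantees

The queue enters only through
$$W:=\bar B(1+c_{\rm hold}\bar B)/\mu,$$
which bounds both the expected cost of draining and the terminal cost. Assume $K_{\rm eff},W\le T$, and set
$$H=\lceil\sqrt{WT}\rceil,\qquad \lambda=\frac{\Lambda^{2m+3}}{\sqrt{\alpha K_{\rm eff}T}}.$$

**Theorem 1 (Verification).** *Let $r=1$ and $\alpha=1$. On every $s$-regular instance, `Seq-PBD` satisfies*
$$R_T\lesssim\Lambda^{3m+3}\sqrt{(K_{\rm eff}+W)\,T}.$$
*In particular, on monotone instances with binary verdicts, $R_T\lesssim\Lambda^9\sqrt{(K+W)T}$.*

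**Theorem 2 (Voting).** *Let $r\ge2$ and $\alpha=(K_{\rm eff}/(W^2T))^{1/3}$. On every $s$-regular instance, `Seq-PBD` satisfies*
$$R_T\lesssim\Lambda^{3m+3}(WK_{\rm eff})^{1/3}\,T^{2/3}.$$

For $\kappa>0$, these bounds are uniform in $G$, because they involve only $\bar G$. They also tolerate a wrong choice of $s$. If the algorithm is tuned for $s$ and the instance is only $s'$-regular with $s'>s$, the same proof gives the bounds multiplied by $s'/s$.

## 5 Lower bounds

The lower bounds hold under immediate service: $C_t\equiv1$, $\bar B=1$ and $c_{\rm hold}=0$, so that $W=1$.

**Theorem 3 (Minimax lower bounds).** *Fix any $m,r,K,G,s$, let $\kappa=0$, and let $T\ge K_{\rm eff}$. Every algorithm has an $s$-regular instance on which*
$$R_T\gtrsim\Lambda^{-m/4}\sqrt{K_{\rm eff}T}\quad\text{if }r=1,\ c_{\rm exp}=\tfrac12,$$
$$R_T\gtrsim\Lambda^{-m/6}K_{\rm eff}^{1/3}T^{2/3}\quad\text{if }r\ge2,\ c_{\rm exp}=1.$$

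The voting instance above uses an expensive expert and nearly tied candidates. The next theorem needs neither. Its difficulty lies entirely in deciding whether more votes are worth their price.

**Theorem 4 (One vote or three).** *Let $m=r=2$ and $G=3$. For every $c_{\rm exp}\in(0,1]$, there is a $\kappa>0$ such that, for all $T\ge K$, every algorithm has a monotone instance on which*
$$R_T\ge\frac{c_{\rm exp}^2}{800}\,K^{1/3}T^{2/3}.$$

Majority voting with a fixed number of generations falls within the model of Saketos et al. and has regret $\widetilde O(\sqrt T)$. Making that number a decision changes the exponent.

## 6 Conclusion

The cost of learning to allocate test-time compute is governed by the Shtarkov sum of a near-optimal stopping rule. For monotone binary verification, this sum is $K$ up to logarithms, whatever the budget and the distribution of queries. Voting is harder because its benefit must be measured on queries that the optimal policy may never defer.

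Some questions remain. Our queue constant $W$ appears in the leading term, whereas the queue parameters in Saketos et al. appear only in lower-order terms. The dependence on $G$ is tight in the worst case over $\kappa$, but we do not determine the sharp dependence on $1/\kappa$ when the cap is inactive. Finally, the candidate list is fixed before sequential sampling begins.

## A Proofs for Section 3

### A.1 Optimal policy and monotone instances

*Proof of Lemma 1.* The posterior of $(\theta,Y)$ depends only on the node, and queries are independent. Backward induction therefore shows that rules suffice for the oracle.

Let $p(\pi)$ be the deferral probability of $\pi$. The rest of the proof uses only two facts.

- **(F1)** $\ell_M(\pi)=\ell_0(\pi)+Mp(\pi)$, where $p(\pi)\in[0,1]$ vanishes for non-deferring rules.
- **(F2)** Some non-deferring rule minimizes $\ell_1$. This holds because an error costs one.

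The Bellman operator at $b$ is the minimum over feasible rules of
$$c_{\rm hold}b+\ell_{c_{\rm exp}}(\pi)+(1-p(\pi))P_0U(b)+p(\pi)P_1U(b).\tag{5}$$
For $b<\bar B$, this expression equals $c_{\rm hold}b+P_0U(b)+\ell_M(\pi)$, where $M=c_{\rm exp}+P_1U(b)-P_0U(b)\ge0$. If $M\ge1$ or $b=\bar B$, (F1) and (F2) show that the smallest loss is $\varphi(1)$ and is attained without deferral. This identifies the operator with $\mathcal T_\varphi$.

Expression (5) is monotone in $U$ and in $b$, and every rule feasible at $b+1$ is feasible at $b$. The remaining claims follow. ∎

**Monotone instances have $s\lesssim1$.** Write $u=\sqrt\theta$. An ideal action takes the first candidate $a$ with the largest $u_a$ and returns it if $1-h_j(\theta_a)\le M$. Otherwise it defers.

This action is determined by the signs of $u_a-u_{a'}$ and $u_a-u^*$, for a threshold $u^*$ depending on $j$ and $M$. If two points have different actions, the spherical arc between them meets one of these at most $m^2$ hyperplanes. Hence $\partial_\delta$ lies within distance $\delta$ of at most $m^2$ spheres, each of dimension $m-2$ and radius at most one. These neighborhoods are covered by $\lesssim\delta^{-(m-2)}$ balls of radius $\delta$.

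### A.2 Geometry of the cells

Put $\delta_N:=3\sqrt{\Lambda/N}$ and $\omega_\Gamma:=\max_{v\in\Gamma}f(v)$. There are $\lesssim\Lambda$ scales and at most $K(\bar G+1)^m$ nodes. Each level has $\lesssim N^{(m-1)/2}$ cells of scale $N$, since they correspond to cubes of side $N^{-1/2}$ meeting the unit sphere.

**Lemma 3.** *The following statements hold.*

1. *For $|v|\ge1$, $k_v(\theta)\le\exp(-|v|\,\|\sqrt\theta-u_v\|^2)$.*
2. *For every rule and cell, $\sum_{v\in\Gamma}q_\pi(v)\le e^{4m}$.*
3. *$\sum_\Gamma\omega_\Gamma\lesssim\Lambda^{m/2+1}$.*
4. *The restrictions of $f$, $f_+$ and $f_a$ to $\Gamma$ belong to $\mathcal M_\Gamma$.*

*Proof.* Write $n=|v|$ and $u=\sqrt\theta$. Parts 2 and 4 are immediate for root cells, and the roots contribute one in total to part 3.

*Part 1.* Using $x\le e^{x-1}$,
$$k_v(\theta)=\prod_{z:n_z>0}(u_z/u_{v,z})^{2n_z}\le e^{2n(\langle u,u_v\rangle-1)}=e^{-n\|u-u_v\|^2}.$$

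*Part 2.* Let $t_z:=(u_{\Gamma,z}+N^{-1/2})^2$ and $\theta^\Gamma:=t/\sum_zt_z$. For $v\in\Gamma$, we have $0\le\sqrt{t_z}-u_{v,z}\le N^{-1/2}$. The inequality $\log x\le x-1$ gives
$$\mathrm{KL}(\hat\theta_v\|\theta^\Gamma)=\sum_z\hat\theta_{v,z}\log\frac{\hat\theta_{v,z}}{t_z}+\log\sum_zt_z\le\sum_z\frac{(\hat\theta_{v,z}-t_z)^2}{t_z}\le\frac{4m}N.$$
Thus $k_v(\theta^\Gamma)\ge e^{-4m}$. The sum $\sum_{v\in\Gamma}q_\pi(v)k_v(\theta^\Gamma)$ is the probability of stopping in $\Gamma$ given its level and $\theta=\theta^\Gamma$. It is at most one, which proves the claim.

*Part 3.* For $v\in\Gamma$, we have $\|u_v-u_\Gamma\|\le\sqrt{m/N}\le\delta_N/3$. Part 1 therefore gives
$$k_v(\theta)\le\varepsilon\quad\text{whenever }\|u-u_\Gamma\|>\delta_N.\tag{6}$$
For a cell at level $j$, it follows that $\omega_\Gamma\le\varepsilon+\mathbb P(J=j,\ \|\sqrt\theta-u_\Gamma\|\le\delta_N)$. A point is within $\delta_N$ of $\lesssim\Lambda^{m/2}$ corners of scale $N$. Sum over levels and scales, noting that the $\varepsilon$ terms total at most one.

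*Part 4.* For $x\in\mathbb C^m$, the inequality used in part 1 gives
$$\bar p(v)^{-1}\prod_z|x_z|^{2n_z}\le\exp\big(n(\|\mathrm{Re}\,x\|^2+\|\mathrm{Im}\,x\|^2-1)\big).$$
The exponential factor in $F_v$ has modulus $\exp(-n(\|\mathrm{Re}\,x\|^2-\|\mathrm{Im}\,x\|^2-1))$. Hence
$$|F_v(x)|\le e^{2n\|\mathrm{Im}\,x\|^2}.$$

Suppose $\|u-u_\Gamma\|\le\delta_N$. On the disc $|\zeta|\le e$, the function $\zeta\mapsto F_v(u_\Gamma+\zeta(u-u_\Gamma))$ is bounded by $e^{18e^2\Lambda}\le e^{134\Lambda}$. By Cauchy's estimate, its $i$th Taylor coefficient has modulus at most $e^{134\Lambda-i}$. Truncation at degree $\lceil135\Lambda\rceil$ therefore changes its value at $\zeta=1$ by at most $\varepsilon$. As a function of $v$, the truncation lies in $E_\Gamma$.

If $\|u-u_\Gamma\|>\delta_N$, the zero function is an $\varepsilon$-approximation by (6). Each target is an integral of $k_v(\theta)$ against a sub-probability measure, so it is also within $\varepsilon$ of $E_\Gamma$. ∎

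The probability of the counts $v$, given their level and $\theta$, is at most $k_v(\theta)$. Part 1 and a union bound thus give, along the first $\bar G$ verdicts,
$$\mathbb P\big(\text{some visited }v\text{ has }|v|\,\|\sqrt\theta-u_v\|^2>\Lambda\ \big|\ J,\theta\big)\le(\bar G+1)^m\varepsilon\le\frac{10^{-4}}T.\tag{7}$$

### A.3 Proof of Lemma 2

**Truncation.** Let $\pi^\star$ be the backward-induction rule for price $M$, and suppose $\bar G<G$. From any node of positive probability, its remaining expected cost is at most one, since it could answer immediately. Its expected number of further verdicts is therefore at most $1/\kappa$.

Repeated use of Markov's inequality gives $\mathbb P(\tau>i\lceil2/\kappa\rceil)\le2^{-i}$. Forcing it to stop by depth $\bar G$ adds at most $1/T$ to its loss.

**Localization.** Call a node $v$ of level $j$ and positive depth *settled* if the ideal action is constant on
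$$\{\theta\in\Theta_j:\ |v|\,\|\sqrt\theta-u_v\|^2\le\Lambda\}.$$
Let $\pi$ stop at every settled node and take that action, or any action if the set is empty. Elsewhere, let it follow the truncated rule.

Couple the two rules on the same verdicts. The rule $\pi$ never draws more of them. Outside the event in (7), it either makes the same final decision or takes an ideal action. Since $Y$ is independent of the verdicts given $(J,\theta)$, its conditional loss is then no larger. Thus $\ell_M(\pi)\le\varphi(M)+2/T$.

**Counting.** By Lemma 3(2), it suffices to count the cells in which $\pi$ can stop. Counting all cells gives $S(\pi)\lesssim K\bar G^{(m-1)/2}$.

For the bound involving $s$, fix a level and a scale $N$. If $\delta_N>1$, there are $\lesssim\Lambda^{m/2}$ cells. Otherwise, let $q_\pi(v)>0$ for a node of this scale. It has an unsettled parent $v'$, whose depth is at least $N/2$. Two points with different ideal actions lie within $\sqrt{2\Lambda/N}$ of $u_{v'}$, so both belong to $\partial_{\delta_N}$. Moreover,
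$$\|u_v-u_{v'}\|^2\le\|\hat\theta_v-\hat\theta_{v'}\|_1\le4/N.$$
Hence $u_v$ is within $\delta_N$ of $\partial_{\delta_N}$.

By regularity, all such points $u_v$ lie in at most $s\delta_N^{-(m-2)}\lesssim s\bar G^{(m-2)/2}$ balls of radius $2\delta_N$. Each ball meets $\lesssim\Lambda^{m/2}$ cubes of side $N^{-1/2}$. Summing over levels and scales, and adding the roots, gives $S(\pi)\lesssim\Lambda^{m/2+1}Ks\bar G^{(m-2)/2}$. ∎

## B Proofs for Section 4

### B.1 Proof sketch

Within a cell, the unknown functions have polylogarithmic dimension. Their cumulative estimation error is about $\sqrt{\omega_\Gamma n_\Gamma}$, where $n_\Gamma$ is the total design mass placed on the cell. The weights $\omega_\Gamma$ have a polylogarithmic sum, so Cauchy–Schwarz bounds the total error by about $\sqrt{\sum_tS(\pi_t)}$. The number of cells does not appear. The penalty $\lambda S$ absorbs this error, and Lemma 2 shows that it costs the comparator little.

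For the analysis, extend the run until $I:=\lceil T/H\rceil$ batches are complete. This covers the first $T$ rounds and contains $IH\le2T$ decision rounds. Sums over $t$ below range over decision rounds. Write $\underline g_t$ for the bound used in round $t$.

**Lemma 4 (Cumulative error).** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which every stream satisfies $\underline g_t\le g$ for all $t$, and*
$$\sum_t\sum_vq_t(v)\big(g(v)-\underline g_t(v)\big)\lesssim\Lambda^{2m+2}\Big(\sqrt{\alpha_g\textstyle\sum_tS(\pi_t)}+\alpha_gH\Big).$$
*Here $\alpha_g=\alpha$ for audit streams and $\alpha_g=1$ otherwise.*

We prove this in Appendix B.3 for the bounds (4). Replacing $\underline f$ by $\max\{\underline f,\underline f_1\}$ preserves both conclusions, because $f_1\le f$.

### B.2 Proof of Theorems 1 and 2

**The benchmark.** Let $U_0=0$ and $U_{n+1}=\mathcal T_\varphi U_n$. The operator commutes with adding constants, so Lemma 1 gives $U_{n+H}\ge U_H+U_n(0)$. Also $U_H(0)\le H$. Since all costs are nonnegative, the oracle's cost is at least
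$$U_T(0)\ge\lfloor T/H\rfloor U_H(0)\ge I\,U_H(0)-H.\tag{8}$$

**One batch.** Condition on the past at the start of a batch whose lower bounds are all valid. The losses $\hat\ell_M$ satisfy (F2) by construction. They also satisfy (F1), since their slope in $M$ is
$$\sum_{v:\ \pi(v)={\rm defer}}q_\pi(v)\underline f(v)\in[0,p(\pi)].$$
The proof of Lemma 1 therefore shows that every $\hat U_n$ is nondecreasing.

By (2) and Lemma 2, $\hat\varphi\le\varphi+y+\eta$ on $[0,1]$, for a deterministic $\eta\ge0$ with
$$\eta\lesssim\lambda\Lambda^{m/2+1}K_{\rm eff}+1/T.$$
Consequently $\hat U_{n+1}\le\mathcal T_\varphi\hat U_n+y+\eta$. Induction gives
$$\hat U_H(0)\le U_H(0)+H(y+\eta).\tag{9}$$

In a decision round, either $M_t$ equals the unclipped marginal cost or $\pi_t$ never defers. In both cases,
$$\mathbb E\big[c_t+\hat U_n(B_{t+1})\mid\text{past}\big]=\hat U_{n+1}(B_t)+\ell_{M_t}(\pi_t)-\hat\ell_{M_t}(\pi_t).$$
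Define
$$e_t:=\sum_vq_{\pi_t}(v)\,(w_{M_t}-\underline w_{M_t})(v,\pi_t(v)).$$
By (2), $\ell_{M_t}(\pi_t)-\hat\ell_{M_t}(\pi_t)=e_t-\lambda S(\pi_t)-y$. Telescope from the empty queue and apply (9). The expected cost of the batch's decision rounds is at most
$$U_H(0)+H\eta+\mathbb E\sum_{t\in\text{batch}}\big(e_t-\lambda S(\pi_t)\big).\tag{10}$$

**Summing the errors.** Put $L_0:=\Lambda^{2m+3}$, and note that $\kappa\bar G+1\lesssim\Lambda$. On $\mathcal E$,
$$e_t\le(\kappa\bar G+1)\sum_{\text{streams }g}\alpha_g^{-1}\sum_vq_t(v)\big(g(v)-\underline g_t(v)\big).$$
Lemma 4 gives $\sum_te_t\lesssim L_0\big(\sqrt{\sum_tS(\pi_t)/\alpha}+H\big)$. Using $a\sqrt x-\lambda x\le a^2/(4\lambda)$, we obtain
$$\sum_t\big(e_t-\lambda S(\pi_t)\big)\lesssim\frac{L_0^2}{\lambda\alpha}+L_0H\quad\text{on }\mathcal E.\tag{11}$$

Every decision round costs at most $W+\kappa\bar G+1$, and $e_t\le\kappa\bar G+2$ always holds. Batches with invalid bounds occur only on $\mathcal E^c$. These batches, and the contribution of $\mathcal E^c$ to (10), add $\lesssim W+\Lambda$ in expectation.

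**Remaining costs.** Step 3 and the terminal cost contribute at most $(I+1)W\lesssim WT/H$. Audits, including their draining, contribute $\lesssim\alpha T(W+\Lambda)$. Combining these terms with (8), (10) and (11),
$$R_T\lesssim\lambda T\Lambda^{m/2+1}K_{\rm eff}+\frac{L_0^2}{\lambda\alpha}+L_0H+\frac{WT}H+\mathbf 1\{r\ge2\}\,\alpha T(W+\Lambda).$$
Substitute $\lambda$ and $H$, and use $5m/2+4\le3m+3$:
$$R_T\lesssim\Lambda^{3m+3}\Big(\sqrt{K_{\rm eff}T/\alpha}+\sqrt{WT}+\mathbf 1\{r\ge2\}\,\alpha WT\Big).$$
This proves Theorem 1. With the value of $\alpha$ in Theorem 2, the first and third terms in parentheses equal $(WK_{\rm eff})^{1/3}T^{2/3}$. The second is no larger because $W\le T$. ∎

### B.3 Technical lemmas

For a measure $p$ and a function $x$ on a cell, write $p(x):=\sum_{v\in\Gamma}p(v)x(v)$.

**Lemma 5 ($\ell_1$ potential).** *Let $E\subseteq\mathbb R^\Gamma$ be a subspace of dimension at most $d$. Let $p_1,\dots,p_I$ be nonnegative measures whose masses sum to $n$. Define*
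$$\|x\|_{(i)}:=\|x\|_\infty+\sum_{k<i}p_k(|x|),\qquad b_i(v):=\max\{|x(v)|:x\in E,\ \|x\|_{(i)}\le1\}.$$
*Then $\sum_i\min\{1,p_i(b_i)\}\le2e\,d\log(1+n)$.*

*Proof.* Assume $E\ne\{0\}$, since otherwise the claim is trivial. Let $Z_i:=\int_Ee^{-\|x\|_{(i)}}dx$, and let $\mathbb E_i$ denote expectation under the density $e^{-\|x\|_{(i)}}/Z_i$.

Choose $x_0$ with $\|x_0\|_{(i)}\le1$ and $x_0(v)=b_i(v)$. The density is symmetric, and translation by $x_0$ changes it by a factor of at most $e$. Hence
$$b_i(v)\le\mathbb E_i|x(v)+x_0(v)|\le e\,\mathbb E_i|x(v)|.$$

Write $X_i:=p_i(b_i)$. Since $\|x\|_{(i+1)}\le(1+X_i)\|x\|_{(i)}$, we have $b_{i+1}\ge b_i/(1+X_i)$. By Jensen's inequality,
$$\log\frac{Z_i}{Z_{i+1}}=\log\mathbb E_{i+1}e^{p_i(|x|)}\ge\frac{p_i(b_{i+1})}e\ge\frac{X_i}{e(1+X_i)}\ge\frac{\min\{1,X_i\}}{2e}.$$
Finally, $\|x\|_{(I+1)}\le(1+n)\|x\|_\infty$ implies $Z_1/Z_{I+1}\le(1+n)^d$. Sum over $i$. ∎

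*Proof of Lemma 4.* Fix a stream with target $g$ and a cell $\Gamma$. Let $p_i$ be the sum of the designs in batch $i$, restricted to $\Gamma$. Put $Q_i:=\sum_{k<i}p_k$ and $n_\Gamma:=\sum_ip_i(1)$. Lemma 3(2) gives
$$p_i(1)\le e^{4m}\alpha_gH,\qquad n_\Gamma\le2e^{4m}T,\qquad5\varepsilon n_\Gamma\le1.$$

**Validity.** Take an $\varepsilon$-net of the sup-norm ball of radius two in $E_\Gamma$. Add $3\varepsilon$ to each element and keep the positive functions. This gives at most $(1+4/\varepsilon)^d\le e^{2d\Lambda}$ functions $\tilde g$. Every $g'\in\mathcal M_\Gamma$ has one satisfying
$$g'+\varepsilon\le\tilde g\le g'+5\varepsilon.$$

For a fixed $\tilde g$, let $\xi_t:=\mathbf 1\{O_t\in\Gamma\}\log\frac{\tilde g(O_t)}{g(O_t)+\varepsilon}$. By (3),
$$\mathbb E[e^{\xi_t/2}\mid\text{past}]\le1+q_t\big(\sqrt{\tilde gg}-g\big)\le\exp\Big(q_t\big(\sqrt{\tilde gg}-g\big)\Big).$$
By Ville's inequality, with probability at least $1-e^{-3d\Lambda}$, for all $i$,
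$$\sum_{t\text{ before batch }i}\xi_t\le2Q_i\big(\sqrt{\tilde gg}-g\big)+6d\Lambda.$$
Let $\mathcal E$ be the event that this holds for all $\tilde g$, cells and streams. Its complement has probability at most $(m+1)K(\bar G+1)^me^{-d\Lambda}\le1/T$.

On $\mathcal E$, at the start of batch $i$, every $g'\in\mathcal M_\Gamma$ and its associated $\tilde g$ satisfy
$$\mathcal L(g')-\mathcal L(g)\le2Q_i\big(\sqrt{\tilde gg}-g\big)+6d\Lambda-Q_i(\tilde g-g)+1\le\beta-Q_i\big((\sqrt{\tilde g}-\sqrt g)^2\big).\tag{12}$$
By Lemma 3(4), $g\in\mathcal M_\Gamma$. Thus $g$ is feasible in (4), and $\underline g\le g$.

**Error at one node.** If $g'$ is feasible in (4), then (12) gives $Q_i((\sqrt{\tilde g}-\sqrt g)^2)\le2\beta$. We also have $g\le\omega_\Gamma$ and
$$|\tilde g-g|\le(\sqrt{\tilde g}-\sqrt g)^2+2\sqrt g\,|\sqrt{\tilde g}-\sqrt g|.$$
Cauchy–Schwarz gives
$$Q_i(|g'-g|)\le1+2\beta+2\sqrt{2\beta\omega_\Gamma n_\Gamma}.$$

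Choose $x\in E_\Gamma$ within $2\varepsilon$ of $g-g'$ in sup norm. In the notation of Lemma 5,
$$\|x\|_{(i)}\le\gamma_\Gamma:=3\beta+3\sqrt{\beta\omega_\Gamma n_\Gamma}.$$
Therefore, throughout batch $i$,
$$g(v)-\underline g(v)\le\min\{\omega_\Gamma,\ 2\varepsilon+\gamma_\Gamma b_i(v)\}.$$

**Error in one cell.** The contribution of $\Gamma$ in batch $i$ is at most
$$2\varepsilon p_i(1)+\big(\gamma_\Gamma+e^{4m}\alpha_gH\omega_\Gamma\big)\min\{1,p_i(b_i)\}.$$
By Lemma 5, its total contribution is $\lesssim d\Lambda(\gamma_\Gamma+\alpha_gH\omega_\Gamma)$.

If $\omega_\Gamma n_\Gamma\ge\beta$, then $\gamma_\Gamma\le6\sqrt{\beta\omega_\Gamma n_\Gamma}$. Otherwise, the total contribution is at most $\omega_\Gamma n_\Gamma\le\sqrt{\beta\omega_\Gamma n_\Gamma}$. In either case, it is
$$\lesssim d\Lambda\big(\sqrt{\beta\omega_\Gamma n_\Gamma}+\alpha_gH\omega_\Gamma\big).$$
This bound has no additive constant per cell.

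**Summing over cells.** Apply Cauchy–Schwarz, Lemma 3(3), and $\sum_\Gamma n_\Gamma\le\alpha_g\sum_tS(\pi_t)$. Since $d\lesssim\Lambda^m$ and $\beta\lesssim\Lambda^{m+1}$, the resulting powers of $\Lambda$ are $7m/4+2$ and $3m/2+2$. Both are at most $2m+2$. ∎

## C Proofs for Section 5

### C.1 Common ingredient

We use a standard Assouad argument. Under immediate service, the optimal cost is $T\varphi(c_{\rm exp})$.

Suppose there are $L$ equally likely observed levels, with signs $\sigma\in\{\pm1\}^L$. The law of $\theta$ does not depend on the signs. Given level $j$ and $\theta$, the law of $Y$ depends only on $\sigma_j$. For any procedure $\pi$ that handles one level-$j$ query, let $\rho_\pm(\pi)\ge0$ be its excess loss under the two signs.

**Lemma 6.** *Suppose that, given the level and $\theta$, the two label laws have relative entropy at most $\chi$ in both directions. Suppose also that, for all levels and procedures,*
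$$\rho_+(\pi)+\rho_-(\pi)\ge g_0,\qquad\rho_\pm(\pi)\ge g_1\,p(\pi).$$
*Then every algorithm has regret at least $\min\{g_0T/4,\ g_1L/(2\chi)\}$ for some $\sigma$. If $T\le L/(2\chi)$, the lower bound is $g_0T/4$.*

*Proof.* Let $\bar R$ and $\bar N$ be the regret and the expected number of deferrals, averaged over uniform signs. Then $\bar R\ge g_1\bar N$.

Let $N_j$ count the level-$j$ deferrals. By the chain rule and convexity, flipping $\sigma_j$ changes the law of the history by relative entropy at most $\chi\mathbb E_\sigma N_j$. By Pinsker's inequality, the total variation distance is at most $\sqrt{\chi\mathbb E_\sigma N_j/2}$.

The procedure prepared for level $j$ in a given round is a function of the history and the learner's randomness. Its expected excess losses under the two sign vectors therefore sum to at least $g_0(1-\sqrt{\chi\mathbb E_\sigma N_j/2})$. Averaging and applying Jensen's inequality gives
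$$\bar R\ge\frac{g_0T}2\Big(1-\sqrt{\chi\bar N/(2L)}\Big).$$
If $\bar N\le L/(2\chi)$, this is at least $g_0T/4$. Otherwise $\bar R\ge g_1L/(2\chi)$. The last claim follows from $\bar N\le T$. ∎

### C.2 Proof of Theorem 3

**A regular set of distinguishable queries.** Put $\delta_0:=\sqrt{\Lambda/G}$ and $a_0:=1/(4\sqrt m)$. On $[0,a_0]^{m-1}$, the map $x\mapsto(x,\sqrt{1-\|x\|^2})$ is 2-Lipschitz and does not decrease distances.

Take the grid of spacing $3\delta_0$, with $n_0:=\lfloor a_0/(3\delta_0)\rfloor+1\le\sqrt G$ values per coordinate. Keep only $\min\{s,n_0\}$ values of the last coordinate. Let $\sqrt\theta$ be uniform on the image of this set, independently of a uniform $J$. The number $L$ of possible pairs $(J,\theta)$ satisfies
$$\Lambda^{-m/2}K_{\rm eff}\lesssim L\le K_{\rm eff}\le T.$$

The support lies in the images of at most $s$ cubes of dimension $m-2$. For $\delta\le1$, split each cube into $\lfloor1/\delta\rfloor^{m-2}$ equal subcubes. Each image has diameter at most $4a_0\delta\sqrt m=\delta$. The instance is therefore $s$-regular for any assignment of labels.

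By (7), the oracle can identify $\theta$ from $G$ free verdicts with error probability at most $10^{-4}/T$. Revealing $\theta$ thus lowers the oracle's total cost by at most $10^{-4}$, and can only help the learner. It suffices to treat the pairs $(J,\theta)$ as $L$ observed levels.

**Labels.** At each such level, let $Y_1\sim\mathrm{Bernoulli}(1/2\pm\Delta)$, where $\Delta\le1/8$. The inequality $\mathrm{kl}(x,x')\le(x-x')^2/(x'(1-x'))$ allows $\chi=18\Delta^2$.

For verification with $c_{\rm exp}=1/2$, Lemma 6 applies with $g_0=\Delta$ and $g_1=0$. Choose $\Delta=\frac18\sqrt{L/T}$. Then $T\le L/(2\chi)$, and the regret is at least $\sqrt{LT}/32$.

For voting with $c_{\rm exp}=1$, let $Y_2=1-Y_1$ and let all other candidates be wrong. Lemma 6 applies with $g_0=2\Delta$ and $g_1=1/2$. Choosing $\Delta=\frac18(L/T)^{1/3}$ gives regret at least $L^{1/3}T^{2/3}/16$.

Subtracting $10^{-4}$ changes only the constants. ∎

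### C.3 Proof of Theorem 4

**The instance.** Set
$$\eta:=\frac{c_{\rm exp}}{10},\qquad\Delta:=\frac\eta2\Big(\frac KT\Big)^{1/3},\qquad\kappa:=\frac{\eta(1-\eta)(1-2\eta)^2}{1+2\eta(1-\eta)}\le\eta.$$
Let $J$ be uniform. Independently, let $\theta$ equal $(1-\eta,\eta)$ or $(\eta,1-\eta)$ with equal probability. Exactly one candidate is correct. At level $j$, it is the modal candidate with probability $h=1-\eta+\sigma_j\Delta$. These instances are monotone.

**Deferral is costly.** At a node with a leader, returning the leader has error probability at most $1-h+\eta$. At a tie, one more verdict is available and produces a leader. Every node therefore has a non-deferring continuation of cost at most
$$\kappa+1-h+\eta\le4\eta\le c_{\rm exp}/2.$$
Replacing deferrals by this continuation shows that $\rho_\pm(\pi)\ge(c_{\rm exp}/2)\,p(\pi)$.

**Two optimal rules.** The same bound shows that sampling at a tie is better than answering, which costs $1/2$. After two equal verdicts, a third cannot change the leader. By symmetry, one of the following two rules is therefore optimal.

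- The rule $\pi_1$ returns the first verdict. It misses the mode with probability $\epsilon_1=\eta$.
- The rule $\pi_3$ samples until a candidate has two votes. It draws $2+2\eta(1-\eta)$ verdicts on average and misses the mode with probability $\epsilon_3=\eta-\eta(1-\eta)(1-2\eta)$.

Their losses are
$$\ell^h(\pi_i)=1-h+(2h-1)\epsilon_i+\kappa\,\mathbb E^{\pi_i}\tau.$$
Our choice of $\kappa$ makes them equal at $h_0:=1-\eta$. Both rules are optimal there.

The loss of every procedure is affine in $h$. Consequently,
$$\rho_+(\pi)+\rho_-(\pi)\ge2\ell^{h_0}(\pi)-\ell^{h_0+\Delta}(\pi_3)-\ell^{h_0-\Delta}(\pi_1)\ge2\Delta(\epsilon_1-\epsilon_3)\ge\eta\Delta.$$

**Conclusion.** The label laws have relative entropy at most $\chi=10\Delta^2/\eta$. Apply Lemma 6 with $L=K$, $g_0=\eta\Delta$ and $g_1=c_{\rm exp}/2$. For some sign vector,
$$R_T\ge\min\{\eta^2/8,\,1\}\,K^{1/3}T^{2/3}=\frac{c_{\rm exp}^2}{800}\,K^{1/3}T^{2/3}.\qquad∎$$
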